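# Continuum-marginal optimal transport: invertible flows with exact marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuum-marginal optimal transport seeks the motion of least kinetic energy that has a prescribed law at every time. The existing theory produces a random path. We ask whether deterministic flows reach the same value. Let $d\ge2$ and let the marginal curve have finite energy. Suppose that, on an open space-time set carrying every marginal, the density $p$ is locally bounded and $1/p$ is locally integrable in space, uniformly in time. Every jointly continuous density satisfies this condition. We prove that each finite-energy process with these marginals is a limit, in position and in velocity, of measurable invertible flows with exactly the same marginals at all times. In particular, the Monge and Kantorovich values agree. The condition on $1/p$ is optimal among convex integral conditions: if $1/p$ is replaced by $p^{-s}$ with $s<1$, or by any other nonincreasing convex function of smaller order, there may be no Monge process of finite energy. The Monge infimum need not be attained, even when $1/2\le p\le3/2$ on a cube.

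## 1 Introduction

Optimal transport has two classical formulations. Monge moves each point by a map, while Kantorovich allows the mass at a point to split. For two marginals, the two values agree when the cost is continuous and the source has no atoms (Pratelli, 2007). This equality justifies solving the convex problem when the desired object is a map.

**From two marginals to a curve.** Let $\mu_t=p(t,x)\,dx$ be prescribed for every $t\in[0,T]$. The continuum-marginal problem is
$$
V_0(\mu)=\inf\Big\{\int_0^T\!\!\int_{\mathbb R^d}|u|^2p\,dx\,dt:\ \partial_tp+\operatorname{div}(up)=0\Big\}.
$$
Its theory is developed by Mikami (2021). Nakano (2026) gives a kernel solver for it, with the aim of recovering a velocity field whose flow passes through all the marginals, and interprets the optimal paths as Monge maps in continuous time.

The superposition principle, however, only provides a probability measure on solutions of $\dot X_t=u(t,X_t)$. Several solutions may leave the same point, so $V_0(\mu)$ is a Kantorovich value. The corresponding Monge question is whether there are maps $\Phi_t$ that push $\mu_0$ to $\mu_t$ for every $t$ and have energy close to $V_0(\mu)$. The two-marginal argument rearranges mass inside small sets by arbitrary measurable maps. Here every rearrangement must be carried out by a motion of small energy, and that motion must leave every marginal unchanged.

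**Related work.** For regular positive densities, flows are supplied by the method of Moser (1965). The theory of DiPerna and Lions (1989) and Ambrosio (2004) gives flows for Sobolev or BV velocity fields with controlled divergence. Finite energy implies no such regularity.

*Generalized incompressible flows.* When every $\mu_t$ is Lebesgue measure on a cube, processes with these marginals are the generalized flows of Brenier (1989). Shnirelman (1994) approximated them in dimension $d\ge3$ by smooth volume-preserving flows, with convergence of the action. His theorem is the closest predecessor of ours. We allow $d=2$ and densities that move, jump and vanish. Our flows are only measurable and we do not prescribe the final map, so our theorem does not contain his.

*Other problems with a continuum of marginals.* Pass (2013) obtains Monge solutions for a cost of barycenter type that does not involve velocities. Boubel and Juillet (2021) construct a Markov minimizer of the kinetic energy on the line.

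**Our contribution.** Assume that $d\ge2$ and $V_0(\mu)<\infty$. Assume also that $p\in L^\infty_{t,x}$ and $1/p\in L^\infty_tL^1_x$ locally on an open set that carries every marginal. Theorem 1 shows that invertible flows are dense among all finite-energy processes with marginals $\mu_t$, with strong convergence of the velocities. Thus Monge equals Kantorovich, and every admissible velocity field is an $L^2(p)$-limit of admissible fields that have a flow. No derivative or modulus of continuity of $p$ is used.

Theorem 2 shows that the integrability of $1/p$ is the threshold. Under any weaker convex integral condition on small values of $p$, the Monge value can be infinite while $V_0(\mu)$ is finite. Theorem 3 shows that the Monge infimum need not be attained under our assumptions.

The proof splits the marginals into finitely many components, as in the multiphase model of Brenier (1997), and separates them by convex integration. Localized plane waves, Baire's theorem and staggered time grids are used as in De Lellis and Székelyhidi (2009, 2010). A smooth wave cannot simply be added to a rough density, because positivity would be lost. We instead transfer weight between trajectories, with weights that are regular in time along each trajectory. The resulting errors are bounded in space, so they can be corrected at a cost controlled by $\int 1/p$.

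**Outline.** Section 2 defines lifts and flows. Section 3 proves the approximation theorem, with two constructions deferred to the appendices. Section 4 gives the examples.

**Notation.** We write $\Omega=C([0,T];\mathbb R^d)$ and $\pi_t(\gamma)=\gamma_t$. The section at time $t$ of a space-time set $A$ is $A_t$, and $|A|$ denotes Lebesgue measure. Finite measures carry the narrow topology, metrized by the bounded Lipschitz distance. The operators $\nabla$ and $\operatorname{div}$ act in $x$. Time-dependent densities are chosen jointly Borel, and $L^2(p)=L^2(p\,dt\,dx;\mathbb R^d)$.

## 2 Problem formulation

Let $\rho=(\rho_t)_{0\le t\le T}$ be a narrowly continuous curve of finite measures with constant mass. Let $\mathcal U_0(\rho)$ be the set of $u\in L^2(\rho_t(dx)\,dt)$ such that $\partial_t\rho+\operatorname{div}(u\rho)=0$ in distributions on $(0,T)\times\mathbb R^d$. Let $V_0(\rho)$ be the infimum of $\iint|u|^2\,d\rho_t\,dt$ over this set.

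A *lift* of $\rho$ is a measure $P$ on $\Omega$ with $(\pi_t)_\#P=\rho_t$ for all $t$. Its energy is
$$
\mathcal E(P)=\int_\Omega\int_0^T|\dot\gamma_t|^2\,dt\,P(d\gamma),
$$
where the inner integral is infinite unless $\gamma$ is absolutely continuous. We use the following known facts.

**Proposition 1** (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1; Mikami, 2021, Section 3.2.2). *Suppose $V_0(\rho)<\infty$. For each $u\in\mathcal U_0(\rho)$ there is a lift concentrated on absolutely continuous solutions of $\dot\gamma_t=u(t,\gamma_t)$. The value $V_0(\rho)$ is attained by a unique field $u^*$ and equals the minimum of $\mathcal E$ over all lifts. Every optimal lift is concentrated on solutions of $\dot\gamma_t=u^*(t,\gamma_t)$.*

In particular, $V_0$ is convex and positively homogeneous in $\rho$. For a curve $\mu$ of probability measures, let $\Pi_V$ be the set of lifts with $\mathcal E(P)\le V$. It is compact, by the Arzelà–Ascoli theorem and the lower semicontinuity of $\mathcal E$.

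A lift $P$ is *determined at time $s$* if there is a Borel map $\Phi_s:\mathbb R^d\to\Omega$ such that $\gamma=\Phi_s(\gamma_s)$ for $P$-a.e. $\gamma$. A *Monge lift* is a lift determined at time $0$. A *flow* is a finite-energy lift determined at every $s\in[0,T]$.

For a flow, the maps $\Phi_{s,t}=\pi_t\circ\Phi_s$ satisfy
$$
(\Phi_{s,t})_\#\mu_s=\mu_t,\qquad \Phi_{t,r}\circ\Phi_{s,t}=\Phi_{s,r}\quad\mu_s\text{-a.e.},\qquad r,s,t\in[0,T].
$$
Hence $\Phi_{t,s}$ inverts $\Phi_{s,t}$ up to null sets. The *velocity field* of the flow is $u(t,x)=\mathbb E[\dot\gamma_t\mid\gamma_t=x]$. It belongs to $\mathcal U_0(\mu)$. Since the conditional laws are Dirac masses, almost every path solves $\dot\gamma_t=u(t,\gamma_t)$, and $\mathcal E(P)=\iint|u|^2\,d\mu_t\,dt$.

Let $V_{\rm M}(\mu)$ and $V_{\rm F}(\mu)$ be the infima of $\mathcal E$ over Monge lifts and over flows. Then
$$
V_0(\mu)\le V_{\rm M}(\mu)\le V_{\rm F}(\mu).
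$$

## 3 Methods

### 3.1 Decompositions of the marginal curve

Throughout this section $d\ge2$, and we assume the following.

- **(A1)** The probability measures $\mu_t=p(t,x)\,dx$ are narrowly continuous in $t$, and $V_0(\mu)<\infty$.
- **(A2)** There is a relatively open set $O\subset[0,T]\times\mathbb R^d$ with $\mu_t(O_t)=1$ for every $t$, such that for each compact $K\subset O$,
$$
\sup_{0\le t\le T}\Big(\|p(t,\cdot)\|_{L^\infty(K_t)}+\int_{K_t}\frac{dx}{p(t,x)}\Big)<\infty .
$$

If $p$ is jointly continuous, (A2) holds with $O=\{p>0\}$. It also holds if $p$ lies between two positive constants on an open set and vanishes elsewhere.

Fix $V>V_0(\mu)$ and positive numbers $\alpha_1,\dots,\alpha_m$ with sum one. A *decomposition* is a tuple $\rho=(\rho^1,\dots,\rho^m)$ of narrowly continuous curves such that $\rho^i_t$ has mass $\alpha_i$ and $\sum_i\rho^i_t=\mu_t$. We write $p_i$ for the density of $\rho^i$ and put
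$$
\mathcal V(\rho)=\sum_iV_0(\rho^i),\qquad \mathcal D_V=\{\rho:\mathcal V(\rho)\le V\}.
$$
We give $\mathcal D_V$ the metric of uniform convergence in $t$. By Proposition 1, it is a continuous image of the compact set of tuples $(Q_i)$ with masses $\alpha_i$ and $\sum_iQ_i\in\Pi_V$. It is therefore compact.

Call $\rho$ *strict* if $\mathcal V(\rho)<V$ and there is $\kappa>0$ with $p_i\ge\kappa p$ for all $i$. For $\rho\in\mathcal D_V$ and $0<s<1$, the decomposition
$$
\rho^{(s)}=(1-s)\rho+s(\alpha_1\mu,\dots,\alpha_m\mu)\tag{3.1}
$$
is strict. Thus strict decompositions are dense in $\mathcal D_V$.

The *overlap* of two components is
$$
\omega_{ij}(\rho,t)=\int\min(p_i,p_j)(t,x)\,dx=\inf_\varphi\Big\{\int\varphi\,d\rho^i_t+\int(1-\varphi)\,d\rho^j_t\Big\},
$$
where $\varphi$ ranges over Lipschitz functions with values in $[0,1]$. The second expression shows that $\omega_{ij}$ is jointly upper semicontinuous in $(\rho,t)$.

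### 3.2 Exchange of mass inside a cell

Let $\rho$ be strict. For $k=1,2$, let $v_k$ be the optimal field of $\rho^k$ and let $Q_k$ be an optimal lift. The energy density of this pair is
$$
e=p_1|v_1|^2+p_2|v_2|^2 .
$$
A *cell* is a set $R=I\times B\subset O$, where $I$ is a nondegenerate compact interval and $B$ is a closed cube. An *exchange* in $R$ with margin $\eta\in(0,1)$ is a pair of Borel functions $g_k:[0,T]\times\Omega\to[0,1-\eta]$ with three properties:

- $g_k(t,\gamma)=0$ unless $(t,\gamma_t)\in R$;
- $g_k$ is absolutely continuous in $t$, and $|\partial_tg_k|$ is bounded by an integrable function of $t$;
- $\int g_1(t,\gamma)\,Q_1(d\gamma)=\int g_2(t,\gamma)\,Q_2(d\gamma)$ for every $t$.

The number $g_k(t,\gamma)$ is the fraction of the path $\gamma$ that component $k$ lends to the other component at time $t$. Define $q_k$, $f_k$ and $f$ by
$$
q_k\,dx=(\pi_t)_\#(g_kQ_k),\qquad f_k\,dx=(\pi_t)_\#(\partial_tg_k\,Q_k),\qquad f=f_2-f_1 .
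$$
These functions vanish outside $R$. They satisfy $0\le q_k\le(1-\eta)p_k$, $|f_k|\le p_k\sup_\gamma|\partial_tg_k|$, and $\int f\,dx=0$ for a.e. $t$.

**Proposition 2.** *Let $w_1,w_2$ be integrable vector fields that vanish outside $R$ and satisfy $\operatorname{div}w_k=-f$. Put*
$$
\begin{aligned}
p_1'&=p_1-q_1+q_2, & j_1&=(p_1-q_1)v_1+q_2v_2+w_1,\\
p_2'&=p_2-q_2+q_1, & j_2&=(p_2-q_2)v_2+q_1v_1-w_2 .
\end{aligned}\tag{3.2}
$$
*Then $\rho'=(p_1',p_2',p_3,\dots,p_m)$ is a decomposition, and $\partial_tp_k'+\operatorname{div}j_k=0$. The new energy density $e'=\sum_k|j_k|^2/p_k'$ equals $e$ outside $R$, and*
$$
e'\le2e+\frac{2}{\eta\kappa}\,\frac{|w_1|^2+|w_2|^2}{p}\qquad\text{on }R.\tag{3.3}
$$
*Exchanges in finitely many cells with disjoint interiors can be made simultaneously. Each marginal $\rho^k_t$ then moves by at most the largest diameter of the cubes $B$.*

*Proof.* Let $\varphi$ be a test function. Integrating $\frac{d}{dt}[g_k(t,\gamma)\varphi(t,\gamma_t)]$ against $dt\,Q_k(d\gamma)$ gives
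$$
\partial_tq_k+\operatorname{div}(q_kv_k)=f_k .
$$
The two continuity equations follow. The curves $q_k\,dx$ are narrowly continuous and have equal mass, so $\rho'$ is a decomposition.

By convexity,
$$
\frac{|(p_1-q_1)v_1+q_2v_2|^2}{p_1'}\le(p_1-q_1)|v_1|^2+q_2|v_2|^2,
$$
and similarly for the second component. The two right sides add up to $e$. Since $p_k'\ge\eta p_k\ge\eta\kappa p$, we obtain (3.3).

An exchange changes nothing outside its cell, and it vanishes at any endpoint of $I$ that lies in $(0,T)$. Hence exchanges in different cells do not interact. Finally, $q_2-q_1$ has zero integral over $B$ and is bounded in absolute value by $p$. Its integral against a $1$-Lipschitz function is thus at most $\mu_t(B)\operatorname{diam}B$. ∎

We obtain the fields $w_k$ from an elementary right inverse of the divergence. Let $B$ have side $r$, and let $f$ have zero integral over $B$. Let $f^{(l)}$ be the average of $f$ over the first $l$ coordinates, so that $f^{(0)}=f$ and $f^{(d)}=0$. Define the $l$-th component of $\mathcal Bf$ as the primitive of $f^{(l-1)}-f^{(l)}$ in $x_l$ that vanishes on the lower face of $B$. It then vanishes on the opposite face as well. Extending by zero gives
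$$
\operatorname{div}\mathcal Bf=f\ \text{ on }\mathbb R^d,\qquad \|\mathcal Bf\|_{L^s}\le2dr\|f\|_{L^s},\quad s=1,\infty.\tag{3.4}
$$

### 3.3 Separation of the components

We first separate two components at most times, and then treat the remaining times.

**Proposition 3.** *Every strict decomposition is a limit of decompositions $\rho_n\in\mathcal D_V$ with $\int_0^T\omega_{12}(\rho_n,t)\,dt\to0$.*

The full proof is in Appendix A. Near a typical point, the two components have almost constant velocities. They can be sorted into thin layers parallel to their relative velocity, and these layers slide past each other at almost no extra cost. This is the only step that needs $d\ge2$.

**Proposition 4.** *Let $\rho$ be strict and $0<\varepsilon<1$. Suppose that $\omega_{12}(\rho,t)<\varepsilon$ for a.e. $t$. Then $\rho$ is a limit of decompositions $\rho'\in\mathcal D_V$ with $\omega_{12}(\rho',t)\le6\varepsilon$ for every $t\in[0,T]$.*

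The full proof is in Appendix B. It uses a more expensive sorting, which acts only near a compact null set of times.

**Proposition 5.** *The decompositions whose components are mutually singular at every time are dense in $\mathcal D_V$.*

*Proof.* By Fatou's lemma, $\rho\mapsto\int_0^T\omega_{12}(\rho,t)\,dt$ is upper semicontinuous. Proposition 3 and Baire's theorem show that it vanishes on a dense subset of $\mathcal D_V$.

If $\rho$ lies in this subset, the strict decomposition (3.1) satisfies $\omega_{12}(\rho^{(s)},t)\le s$ for a.e. $t$. Proposition 4 applies to it when $s<\varepsilon$. Hence the set $\{\rho:\max_t\omega_{12}(\rho,t)<7\varepsilon\}$ is dense. It is also open, by joint upper semicontinuity and the compactness of $[0,T]$. The same holds for every pair $i\ne j$. A second application of Baire's theorem completes the proof. ∎

### 3.4 Approximation by flows

**Theorem 1.** *Suppose that $d\ge2$ and that (A1) and (A2) hold.*

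*(a) For every $V>V_0(\mu)$, the flows in $\Pi_V$ form a dense $G_\delta$ subset of $\Pi_V$.*

*(b) Let $P$ be any lift of $\mu$ with finite energy. On some probability space there are processes $X$ and $X^n$ such that $X$ has law $P$, the law of each $X^n$ is a flow with marginals $\mu_t$, and*
$$
\sup_t|X^n_t-X_t|\to0\ \text{ a.s.},\qquad \mathbb E\int_0^T|\dot X^n_t-\dot X_t|^2\,dt\to0 .
$$

*(c) Every $u\in\mathcal U_0(\mu)$ is a limit in $L^2(p)$ of velocity fields of flows with marginals $\mu_t$. In particular,*
$$
V_0(\mu)=V_{\rm M}(\mu)=V_{\rm F}(\mu).
$$

*Proof.* Step (i). Consider the continuous metric
$$
\mathsf d(\gamma,\gamma')=\frac1T\int_0^T\min(1,|\gamma_t-\gamma_t'|)\,dt
$$
on $\Omega$, and put
$$
\Delta(P,t)=\inf_\Phi\int\mathsf d\big(\gamma,\Phi(\gamma_t)\big)\,P(d\gamma),
$$
where $\Phi:\mathbb R^d\to\Omega$ is Borel. Since $\Omega$ is a separable Banach space, each such map is a limit in $\mu_t$-probability of continuous maps. The infimum may therefore be restricted to continuous maps, and $\Delta$ is jointly upper semicontinuous.

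If $\gamma$ and $\gamma'$ are conditionally independent copies given the position at time $t$, then $\mathbb E\,\mathsf d(\gamma,\gamma')\le2\Delta(P,t)$. Thus $\Delta(P,t)=0$ exactly when $P$ is determined at time $t$. The flows in $\Pi_V$ are consequently the intersection of the open sets
$$
\{P\in\Pi_V:\max_t\Delta(P,t)<1/n\},\qquad n\ge1.\tag{3.5}
$$

Step (ii). We show that these sets are dense. Let $P\in\Pi_V$ and $\varepsilon>0$. Choose a finite Borel partition $A_1,\dots,A_m$ of $\Omega$ with $\alpha_i=P(A_i)>0$, and paths $\gamma^i$, such that
$$
\sum_i\int_{A_i}\mathsf d(\gamma,\gamma^i)\,P(d\gamma)<\varepsilon .
$$
The marginals of the measures $P|_{A_i}$ form a decomposition $\rho\in\mathcal D_V$. The sum above equals
$$
L(\rho)=\frac1T\sum_i\int_0^T\!\!\int\min(1,|x-\gamma^i_t|)\,\rho^i_t(dx)\,dt,
$$
and $L$ is continuous on $\mathcal D_V$. By Proposition 5, there is $\rho'\in\mathcal D_V$ with $L(\rho')<\varepsilon$ whose components are mutually singular at every time.

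Let $Q_i'$ be optimal lifts of these components, and put $P'=\sum_iQ_i'\in\Pi_V$. For a given $t$, take $\Phi=\gamma^i$ on $\{p_i'(t,\cdot)>0\}$. These sets are disjoint up to null sets, so
$$
\Delta(P',t)\le L(\rho')<\varepsilon\qquad\text{for every }t.
$$
The coupling $\sum_i\alpha_i^{-1}P|_{A_i}\otimes Q_i'$ of $P$ and $P'$ gives $\mathsf d$ a mean below $2\varepsilon$. These couplings are tight, and their limit points as $\varepsilon\to0$ are concentrated on the diagonal. Hence $P'\to P$. The sets (3.5) are dense, and Baire's theorem proves (a).

Step (iii). Apply (a) with $V=\mathcal E(P)+1/n$. We obtain flows $P_n\to P$ with $\limsup_n\mathcal E(P_n)\le\mathcal E(P)$. Skorokhod's theorem gives processes with these laws such that $X^n\to X$ uniformly, almost surely.

The derivatives $\dot X^n$ are bounded in $L^2(dt\otimes\mathbb P)$, and their primitives converge. Hence they converge weakly to $\dot X$. The bound on their norms makes the convergence strong, which proves (b).

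Step (iv). Given $u\in\mathcal U_0(\mu)$, apply (b) to a lift that follows $u$. Let $u_n$ be the velocity field of $X^n$. For every continuous compactly supported field $\xi$,
$$
\iint\xi\cdot u_n\,p\,dx\,dt=\mathbb E\int_0^T\xi(t,X^n_t)\cdot\dot X^n_t\,dt\longrightarrow\iint\xi\cdot u\,p\,dx\,dt .
$$
Also $\|u_n\|_{L^2(p)}^2=\mathcal E(P_n)\to\|u\|_{L^2(p)}^2$. Thus $u_n\to u$ strongly. Taking $u=u^*$ gives $V_{\rm F}(\mu)\le V_0(\mu)$. ∎

*Remark (Other costs).* Let $C$ be continuous on $H^1([0,T];\mathbb R^d)$, with $|C(\gamma)|\le c(1+\int|\dot\gamma|^2)$. By (b) and uniform integrability, the infimum of $\int C\,dP$ is the same over flows and over all finite-energy lifts. The cost need not be convex in the velocity or local in time.

*Remark (Scope of Theorem 1).* The differences $u_n-u$ satisfy $\operatorname{div}(p(u_n-u))=0$. They lie in the set of marginal-preserving perturbations that Nakano (2026) calls the identifiability valley. In dimension one this set is trivial, so all flows have the same energy. Part (b) then fails, for instance for a stationary billiard motion in an interval. The null sets in the definition of a flow may depend on the time, and we do not claim uniqueness for the ODE associated with $u_n$.

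## 4 Illustration by examples

In this section $d\ge2$, $T=1$, $D=(0,1)^d$ and $t_k=2^{-k}$. All fields and maps involve only the first two coordinates. Both examples mix at smaller and smaller scales as $t\downarrow0$, following the idea of Depauw (2003). We use alternating shears, as do Drivas, Elgindi, Iyer and Jeong (2022).

### 4.1 A cascade of shears

We construct integers $N_k\ge400\cdot2^k$, vectors $a_k\in\mathbb N_0^2$ with $|a_k|\to\infty$, and smooth divergence-free fields $b_k$ with compact support in $(0,1)^2$. Write $\Psi_k$ for the time-one map of $b_k$, and put $\theta_k(x)=\sin(2\pi a_k\cdot(x_1,x_2))$. The construction gives
$$
|b_k|\le3/N_k,\qquad \big|\{x\in D:\theta_{k+1}(\Psi_k(x))\ne\theta_k(x)\}\big|\le10/N_k.\tag{4.1}
$$

Start from $N_0=400$ and $a_0=(N_0,0)$. Suppose that the first coordinate $a_{k,1}$ is at least $N_k$. Let $\sigma$ be smooth, odd and $1$-periodic, with $|\sigma|\le1/2$ and $\sigma(y)=y$ for $|y|\le1/2-1/N_k$. Let $\Sigma$ be its primitive with $\Sigma(0)=0$. Let $\zeta$ be a cutoff in the open unit square that equals one at distance at least $1/N_k$ from the boundary. Choose an integer $N_{k+1}\ge2N_k+\|\zeta\|_{C^2}$, and set
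$$
b_k=(-\partial_2,\partial_1)\,\frac{\zeta(x)\,\Sigma(N_{k+1}x_2)}{a_{k,1}N_{k+1}},\qquad a_{k+1}=a_k+(0,N_{k+1}).
$$
At distance at least $2/N_k$ from the boundary, $\Psi_k$ subtracts $\sigma(N_{k+1}x_2)/a_{k,1}$ from $x_1$. If in addition $N_{k+1}x_2$ is within $1/2-1/N_k$ of an integer, then $\theta_{k+1}(\Psi_k(x))=\theta_k(x)$. This proves (4.1). We also have
$$
|\partial_1b_{k,2}|\le3/N_k.\tag{4.2}
$$
At the next step the two coordinates change roles.

### 4.2 Example 1: no Monge lift below the threshold

**Theorem 2.** *Let $d\ge2$. Let $\Theta:(0,\infty)\to[0,\infty)$ be convex and nonincreasing, with $y\Theta(y)\to0$ as $y\downarrow0$. There is a curve of probability densities on $D$ satisfying (A1), with*
$$
p\le3/2,\qquad \sup_t\int_D\Theta(p(t,x))\,dx<\infty,
$$
*such that $\gamma_1$ is not a function of $\gamma_0$ under any finite-energy lift. In particular, $V_0(\mu)<V_{\rm M}(\mu)=\infty$.*

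*Proof.* Step (i). For $j\ge1$, choose $0<y_j\le2^{-j-1}$ with $y_j\Theta(y_j)\le2^{-j}$, and let $J_j=[2^{-j-1},2^{-j-1}+y_j)$. Define $w(y)=y_j$ if $|y|\in J_j$, and $w(y)=1$ otherwise.

Let $F_1$ be the identity. As $t$ decreases from $t_k$ to $t_{k+1}$, let $F_t$ follow the field $b_k$ for one unit of its own time. Thus $F_{t_{k+1}}=\Psi_k\circ F_{t_k}$. The maps $F_t$ preserve volume and preserve $D$. By (4.1), the paths $t\mapsto F_t(x)$ are uniformly Lipschitz, so they extend to $t=0$. Put
$$
\theta(t,\cdot)=\theta_0\circ F_t^{-1}\quad(t>0),\qquad \mu_t=(F_t)_\#\big(c\,w(\theta_0)1_D\,dx\big),
$$
where $c$ normalizes the mass. The curve has finite energy, and $p=c\,w(\theta)1_D$ for $t>0$.

Under Lebesgue measure on $D$, the function $\theta(t,\cdot)$ has the arcsine law. This law has a bounded density on $[-1/2,1/2]$ and gives mass $2/3$ to the complement. Hence $1\le c\le3/2$. The integral $\int_D\Theta(p)\,dx$ is independent of $t>0$, and it is finite because $\sum_jy_j\Theta(y_j)<\infty$. Both bounds pass to $t=0$ by weak convergence and convexity.

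Step (ii). We show that a finite-energy lift preserves the sign of $\theta$. Let $X$ be such a lift and put $Y_t=\theta(t,X_t)$. Since $\theta$ is Lipschitz on $[t_k,1]\times\mathbb R^d$, we have $\mathbb E\int_{t_k}^1|\dot Y_t|^2dt<\infty$.

Let $\beta_n$ be the odd Lipschitz function with $\beta_n'(y)=1/(nw(y))$ when $|y|\in J_j$ for some $n<j\le2n$, and with zero derivative elsewhere. Then $|\beta_n|\le1$, $\beta_n\to\operatorname{sgn}$, and $\int\beta_n'^2\,w\,dy=2/n$. Consequently $\mathbb E\,\beta_n'(Y_t)^2\le C/n$, and
$$
\mathbb E|\beta_n(Y_1)-\beta_n(Y_{t_k})|\le\Big(\frac Cn\,\mathbb E\int_{t_k}^1|\dot Y_t|^2dt\Big)^{1/2}\longrightarrow0 .
$$
Thus $\xi:=\operatorname{sgn}Y_1$ equals $\operatorname{sgn}Y_{t_k}$ almost surely, for every $k$.

Step (iii). By (4.1), $\theta(t_k,\cdot)=\theta_k$ outside a subset of $D$ of measure at most $1/20$. The functions $\operatorname{sgn}(\theta_k)w(\theta_k)$ converge weakly to zero. For continuous $\varphi$ with $|\varphi|\le1$, it follows that
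$$
|\mathbb E[\xi\varphi(X_0)]|=\lim_k\Big|c\int_D\operatorname{sgn}(\theta(t_k,x))\,w(\theta(t_k,x))\,\varphi(x)\,dx\Big|\le\frac3{20}.
$$
The bound extends to Borel $\varphi$ with $|\varphi|\le1$. If $X_1$ were a function of $X_0$, we could take $\varphi(X_0)=\xi$, and the left side would equal one. ∎

### 4.3 Example 2: an infimum that is not attained

The optimal field is a limit of gradients, so it cannot be a compactly supported shear. A traveling density wave can nevertheless produce the same net motion. This is the classical mechanism of peristaltic pumping.

**Theorem 3.** *For every $d\ge2$ there is a curve of probability densities on $D$ satisfying (A1), with $1/2\le p\le3/2$ on $D$, that has no optimal Monge lift.*

*Proof.* Step (i). We build one stage on a unit time interval. Write $b=b_k=(b^1,b^2)$, with the coordinates ordered as in (4.2). Put $\beta=3/N_k$ and $c=100\beta$. Define $\psi_0$ and $A_0>0$ by
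$$
\psi_0(x)=\int_0^{x_2}b^2(x_1,y)\,dy-3\beta x_1,\qquad \sqrt{1-A_0^2}=\frac{c-b^1}{c-\partial_1\psi_0}.
$$
The ratio lies in $[99/104,101/102]$, so $A_0$ is smooth and $A_0<1/3$.

Let $\chi(t,x_1,x_2)$ be a cutoff in $(0,1)^3$, and put $A=\chi A_0$. For a large $\Lambda$, set $\phi=\Lambda(x_1-ct)$ and
$$
G_t(x)=\big(x_1+\Lambda^{-1}A\sin\phi,\ x_2,\dots,x_d\big),\qquad p=\det\nabla G_t=1+A\cos\phi+O(\Lambda^{-1})\quad\text{on }D.
$$
The map $G_t$ is a diffeomorphism of $D$ and is the identity at $t=0,1$. We have $1/2\le p\le3/2$ and $|\nabla G_t|\le2$ in operator norm.

Define $u$ by $\partial_tG+(\nabla G)u=b(G)$. This is the velocity of the flow of $b$ composed with $G_t^{-1}$, so it is admissible for $p$. Its nonzero components are
$$
u^1=c-\frac{c-b^1}{1+A\cos\phi}+O(\Lambda^{-1}),\qquad u^2=b^2+O(\Lambda^{-1}).
$$
In particular $|u|\le C\beta$.

Step (ii). By the choice of $A_0$, the mean of $c-(c-b^1)/(1+A_0\cos\phi)$ over $\phi$ is $\partial_1\psi_0$. Let $H(x,\phi)$ be a smooth periodic primitive in $\phi$ of the difference, and put $\psi=\psi_0+\Lambda^{-1}H(x,\phi)$. Then $u-\nabla\psi$ is $O(\Lambda^{-1})$ where $\chi=1$, and is at most $C\beta$ elsewhere.

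The field $u-u^*$ is orthogonal in $L^2(p)$ to smooth gradients, and by minimality it is orthogonal to $u^*$. Hence
$$
\|u-u^*\|_{L^2(p)}\le\|u-\nabla\psi\|_{L^2(p)}.
$$
The right side can be made arbitrarily small by choosing first $\chi$ and then $\Lambda$.

For any optimal lift $X$, the process $Z_t=G_t(X_t)$ solves $\dot Z=b(Z)+(\nabla G)(u^*-u)(t,X)$. Gronwall's inequality gives
$$
\mathbb E|X_1-\Psi_k(X_0)|\le2e^{\operatorname{Lip}b}\,\|u-u^*\|_{L^2(p)} .
$$
In view of (4.1), we can arrange that every optimal lift satisfies $\mathbb E|\theta_{k+1}(X_1)-\theta_k(X_0)|\le21/N_k$.

Step (iii). Run stage $k$ backward in time on $[t_{k+1},t_k]$, and let $\mu_0$ be uniform on $D$. The total energy is at most $C\sum_k2^kN_k^{-2}<\infty$, and (A1) holds. An optimal lift $X$ is optimal on each stage, so
$$
\mathbb E|\theta_k(X_{t_k})-\theta_0(X_1)|\le42/400\qquad\text{for all }k.
$$
Each $X_{t_k}$ is uniform, and $\theta_k$ converges weakly to zero. Therefore $|\mathbb E[\theta_0(X_1)\varphi(X_0)]|\le42/400$ for continuous $\varphi$ with $|\varphi|\le1$, and hence for Borel $\varphi$ with the same bound. Since $\mathbb E|\theta_0(X_1)|=2/\pi$, the variable $X_1$ is not a function of $X_0$. ∎

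## 5 Conclusion

For $d\ge2$, under (A1) and (A2), the continuum-marginal problem computes the infimum of the energy over invertible flows through the prescribed marginals. Its optimal field may have no flow, but there are admissible fields arbitrarily close to it that do. Below the integrability threshold of Theorem 2, the problem can have a finite value although no deterministic motion of finite energy fits the data.

*Necessary conditions.* Condition (A2) is sufficient, and Theorem 2 shows that its integrand $1/p$ cannot be improved. We have not characterized all curves with $V_0=V_{\rm M}$, nor determined how far the upper bound on $p$ can be relaxed.

*Computation.* The construction gives no rate. It also leaves open whether the approximating fields can be chosen to have a unique lift, which would matter for numerical integration of a learned field.

## Appendix A. Proof of Proposition 3

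Let $\rho$ be strict, and let $0<\varepsilon<V-\mathcal V(\rho)$. We use the notation of Section 3.2.

Step (i). *Reduction to one cell.* Choose a nonempty open set $U$, with compact closure in $O\cap((0,T)\times\mathbb R^d)$, such that the integral of $p$ outside $U$ is less than $\varepsilon/3$. Put $\varepsilon'=\varepsilon/(3|U|)$.

Almost every $z\in U$ is a Lebesgue point of $p_k$, $p_kv_k$, $e$ and $1/p$, and satisfies $p_k(z)>0$ for $k=1,2$. We claim that for each such $z$ and all small $r$, the space-time cube $R$ with center $z$ and side $r$ admits an exchange, and fields $w_k$, such that
$$
\int_R\min(p_1',p_2')\le\varepsilon'|R|,\qquad \int_Re'\le\int_Re+\varepsilon'|R|.\tag{A.1}
$$

Assume the claim. Vitali's covering theorem gives finitely many disjoint cubes of this kind in $U$, of diameter less than $\varepsilon$, such that $p$ has integral less than $\varepsilon/3$ over the rest of $U$. Make all these exchanges. By Proposition 2, each marginal moves by at most $\varepsilon$. Moreover $\mathcal V(\rho')\le\mathcal V(\rho)+\varepsilon<V$ and $\int_0^T\omega_{12}(\rho',t)\,dt\le\varepsilon$. This proves the proposition.

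Step (ii). *Rescaling.* Write $\bar p_k=p_k(z)$, $\bar v_k=v_k(z)$ and $\bar e=\sum_k\bar p_k|\bar v_k|^2$. Use the coordinates in which the original point is $z+r(t,x)$. Rescale the paths accordingly, and multiply $Q_k$ by $r^{-d}$. Densities and velocities keep their values, and the equations of Section 3.2 keep their form.

The cell becomes $R=I\times B=[-\frac12,\frac12]^{d+1}$. As $r\to0$, the functions $p_k$, $p_kv_k$, $e$ and $1/p$ converge in $L^1_{\rm loc}$ to their values at $z$. In particular $v_k\to\bar v_k$ in measure. By (A2), $p$ is bounded on $R$ uniformly in $r$.

Step (iii). *A wave for constant data.* Since $d\ge2$, there is a unit vector $\nu$ orthogonal to $\bar v_1-\bar v_2$. Put
$$
D_k=\partial_t+\bar v_k\cdot\nabla,\qquad \phi=\lambda\,\nu\cdot(x-t\bar v_1).
$$
Then $D_1\phi=D_2\phi=0$.

Let $0<\eta<1/3$. By mollifying a square wave, choose a smooth $1$-periodic function $h$ with zero mean and
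$$
-(1-3\eta)\bar p_1\le h\le(1-3\eta)\bar p_2,
$$
such that $h$ equals one of these bounds outside a fraction $\eta$ of its period. Let $H$ be a periodic primitive of $h$. Take smooth cutoffs $\chi(t)$ and $\psi(x)$, supported in the interiors of $I$ and $B$, with $\chi\psi=1$ outside a subset of $R$ of volume $\eta$. Define
$$
\delta_0=\operatorname{div}\big(\lambda^{-1}\psi H(\phi)\nu\big)=\psi h(\phi)+O(\lambda^{-1}),\qquad \delta=\chi\delta_0,
$$
$$
n_k=\delta\,\bar v_k-\lambda^{-1}D_k(\chi\psi)\,H(\phi)\,\nu .
$$
Then $\partial_t\delta+\operatorname{div}n_k=0$ for both values of $k$, and $\int\delta_0\,dx=0$. Consider the densities and fluxes
$$
\bar p_1'=\bar p_1+\delta,\quad \bar j_1=\bar p_1\bar v_1+n_1,\qquad \bar p_2'=\bar p_2-\delta,\quad \bar j_2=\bar p_2\bar v_2-n_2.\tag{A.2}
$$

Put $c=1-2\eta$. For large $\lambda$ we have $-c\bar p_1\le\delta_0\le c\bar p_2$, and $\bar j_k=\bar p_k'\bar v_k+O(\lambda^{-1})$. As $\lambda\to\infty$, it follows that
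$$
\int_R\sum_k\frac{|\bar j_k|^2}{\bar p_k'}=\bar e+o(1),\qquad \int_R\min(\bar p_1',\bar p_2')\le5\eta(\bar p_1+\bar p_2)+o(1).
$$
Fix $\eta$ and then $\lambda$ so that the first integral is below $\bar e+\varepsilon'/2$ and the second is below $\varepsilon'/2$.

Let $\zeta(x)$ be a cutoff in the interior of $B$ that equals one on the support of $\psi$. Set
$$
G_1=\frac{c\bar p_2\zeta-\delta_0}{\bar p_1+\bar p_2},\qquad G_2=\frac{c\bar p_1\zeta+\delta_0}{\bar p_1+\bar p_2}.
$$
These functions are smooth and take values in $[0,c]$. They satisfy
$$
\bar p_2G_2-\bar p_1G_1=\delta_0,\qquad \bar p_1\int G_1\,dx=\bar p_2\int G_2\,dx=M,\tag{A.3}
$$
where $M>0$ does not depend on $t$.

Step (iv). *Most paths are nearly straight.* Let $B'$ be the set of points within distance $|\bar v_1|+|\bar v_2|+2$ of $B$. Choose $\sigma=\sigma(r)\in(0,1)$ tending to zero so slowly that
$$
\sigma^{-1}\int_{I\times B'}p_k|v_k-\bar v_k|\longrightarrow0,\qquad k=1,2.
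$$
Let $\Gamma_k$ be the set of paths with $\int_I|\dot\gamma_s-\bar v_k|\,ds\le\sigma$.

Suppose that $\gamma_t\in B$ for some $t\in I$, and that $\int_I1_{B'}(\gamma_s)|\dot\gamma_s-\bar v_k|\,ds\le\sigma$. Then $\gamma$ cannot leave $B'$ during $I$, so $\gamma\in\Gamma_k$. Markov's inequality therefore gives
$$
\sup_{t\in I}Q_k(\gamma_t\in B,\ \gamma\notin\Gamma_k)\longrightarrow0.\tag{A.4}
$$

Let $F$ be smooth and supported in $I\times\operatorname{supp}\zeta$. Denote by $[F]_k(t,\cdot)$ the density of
$$
(\pi_t)_\#\big(1_{\Gamma_k}(\gamma)\,F(t,\gamma_0+t\bar v_k)\,Q_k\big).
$$
On $\Gamma_k$ we have $|\gamma_t-\gamma_0-t\bar v_k|\le\sigma$. For small $r$, the function $[F]_k$ thus vanishes outside $R$ and is uniformly bounded. Moreover,
$$
\int_B\big|[F]_k-Fp_k\big|\,dx\le\sigma\|\nabla F\|_\infty\int_Bp_k\,dx+\|F\|_\infty\,Q_k(\gamma_t\in B,\ \gamma\notin\Gamma_k).
$$
By (A.4),
$$
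[F]_k\longrightarrow\bar p_kF\qquad\text{in }L^1(R).\tag{A.5}
$$

Step (v). *The exchange.* Put $M_k(t)=\int[G_k]_k\,dx$, so that $M_k'=\int[D_kG_k]_k\,dx$. By (A.3) and (A.5), $M_k\to M$ and $M_k'\to0$ in $L^1(I)$, and $M_k'$ is uniformly bounded. Hence $M_k\to M$ uniformly. Define
$$
g_k(t,\gamma)=\chi(t)\,\frac{M}{M_k(t)}\,1_{\Gamma_k}(\gamma)\,G_k(t,\gamma_0+t\bar v_k).
$$
Both functions have integral $\chi(t)M$, so for small $r$ they form an exchange with margin $\eta$. The associated densities are
$$
q_k=\frac{\chi M}{M_k}[G_k]_k,\qquad f_k=\Big(\frac{\chi M}{M_k}\Big)'[G_k]_k+\frac{\chi M}{M_k}[D_kG_k]_k .
$$
They are uniformly bounded, and they converge in $L^1(R)$ to $\bar q_k=\bar p_k\chi G_k$ and $D_k\bar q_k$, respectively. By (A.3), $\bar q_2-\bar q_1=\delta$.

Set
$$
\bar f=D_2\bar q_2-D_1\bar q_1,\qquad \bar w_k=n_k-\bar q_2\bar v_2+\bar q_1\bar v_1,\qquad w_k=\bar w_k-\mathcal B(f-\bar f).
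$$
We have $\operatorname{div}\bar w_k=-\bar f$. In particular $\bar f$ has zero spatial integral, so $w_k$ is well defined, and $\operatorname{div}w_k=-f$. By (3.4), the fields $w_k$ are uniformly bounded and converge to $\bar w_k$ in $L^1(R)$.

The densities and fluxes (3.2) therefore converge in measure to those in (A.2). By (3.3), $e'\le2e+C/p$. The right side converges in $L^1(R)$, so the functions $e'$ are uniformly integrable. Thus $\int_Re'$ and $\int_R\min(p_1',p_2')$ converge to the two integrals estimated in Step (iii). Since $\int_Re\to\bar e$, the inequalities (A.1) hold for all small $r$. ∎

## Appendix B. Proof of Proposition 4

Step (i). *A staggered grid.* The set $N=\{t:\omega_{12}(\rho,t)\ge\varepsilon\}$ is compact and has measure zero. Apply Dini's theorem to the $\mu_t$-integrals of compactly supported continuous cutoffs increasing to $1_O$. This gives a compact $K\subset O$ with $\mu_t(K_t)\ge1-\varepsilon$ for all $t$. Let $K'\subset O$ be a compact relative neighborhood of $K$. Below, $C$ depends only on $d$, on $K'$, and on the bound in (A2) for $K'$.

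Introduce the clock
$$
a(t)=1+\Big(\int e(t,x)\,dx\Big)^{1/2},\qquad S(t)=\int_0^ta(s)\,ds .
$$
Then $a\in L^2(0,T)$. With $Q=Q_1+Q_2$, every interval $J$ satisfies
$$
\int_\Omega\int_J|\dot\gamma_s|\,ds\,Q(d\gamma)\le\int_Ja(s)\,ds.\tag{B.1}
$$

Fix an integer $n\ge3$ and a number $L>0$, and let $\tau$ be small. Tile $\mathbb R^d$ by the cubes $B_z=L\tau(z+[0,1]^d)$, $z\in\mathbb Z^d$. Over $B_z$, use the nondegenerate intervals
$$
I_{z,l}=\{t\in[0,T]:\ 0\le S(t)/\tau-l-z_1/n\le1\},\qquad l\in\mathbb Z .
$$
Their lengths are at most $\tau$. Call $I_{z,l}\times B_z$ *active* if it meets $K$ and $I_{z,l}$ meets $N$. For small $\tau$, the active sets are finitely many cells contained in $K'$.

Step (ii). *Sorting in an active cell.* Let $I\times B=I_{z,l}\times B_z$ be active, and put $t_0=\min I$. Let $\Gamma$ be the set of paths that remain in $B$ throughout $I$. The measure $(\pi_{t_0})_\#Q$ has a density. We can therefore cut $B$ by a coordinate hyperplane into boxes $B^1$ and $B^2$ such that $Q(\Gamma,\ \gamma_{t_0}\in B^1)=Q_1(\Gamma)$. Equivalently,
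$$
Q_1(\Gamma,\ \gamma_{t_0}\in B^2)=Q_2(\Gamma,\ \gamma_{t_0}\in B^1).
$$

Let $\chi_0$ be the piecewise linear function that vanishes outside $(0,1)$ and equals $1-\varepsilon$ on $[1/n,1-1/n]$. Put $\chi(t)=\chi_0(S(t)/\tau-l-z_1/n)$. Then
$$
g_1=\chi(t)\,1_\Gamma(\gamma)\,1_{B^2}(\gamma_{t_0}),\qquad g_2=\chi(t)\,1_\Gamma(\gamma)\,1_{B^1}(\gamma_{t_0})
$$
is an exchange with margin $\varepsilon$. Take $w_1=w_2=-\mathcal Bf$. Since $|\chi'|\le na(t)/\tau$, estimate (3.4) gives $|w_k|\le CnL\,a(t)$.

Let $\rho'$ be the result of all these exchanges, and let $N_\tau$ be the closed $\tau$-neighborhood of $N$ in $[0,T]$. By (3.3) and (A2),
$$
\mathcal V(\rho')\le\mathcal V(\rho)+\Big(1+\frac{Cn^2L^2}{\varepsilon\kappa}\Big)\int_{N_\tau}a(t)^2\,dt .
$$
The last integral tends to zero with $\tau$, because $N$ is compact and null. For fixed $n$ and $L$, we thus have $\rho'\in\mathcal D_V$ when $\tau$ is small. By Proposition 2, $\rho'\to\rho$ as $\tau\to0$.

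Step (iii). *The overlap at a given time.* Fix $t\in[0,T]$. For each $z$, choose an interval $I_{z,l}$ that contains $t$. We divide the resulting sets $I_{z,l}\times B_z$ into four groups and bound their contributions to $\omega_{12}(\rho',t)$.

Those that miss $K$ contribute at most $1-\mu_t(K_t)\le\varepsilon$.

If some of them meet $K$ but are inactive, then $t\notin N$. The densities at time $t$ are unchanged on their cubes, so together they contribute less than $\varepsilon$.

For the active cells with $\chi(t)<1-\varepsilon$, the index $z_1$ lies in at most two residue classes modulo $n$. When $\tau$ is small, their cubes have total volume at most $C/n$. Since $p$ is bounded on $K'$, they contribute at most $C/n$.

It remains to consider the active cells with $\chi(t)=1-\varepsilon$. Their time intervals lie in $J=\{s:|S(s)-S(t)|\le\tau\}$. Call a path *fast* if $\int_J|\dot\gamma_s|\,ds>\tau/\varepsilon$. By (B.1), the fast paths have $Q$-measure at most $2\varepsilon$. Let $Z$ be the set of points of these cubes within distance $\tau/\varepsilon$ of a face or of the cutting hyperplane. Then $\mu_t(Z)\le C/(\varepsilon L)$.

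A path that is not fast and has $\gamma_t\in B^2\setminus Z$ remains in $B^2$ throughout the time interval of that cell. At time $t$ it has $g_1=1-\varepsilon$ and $g_2=0$. Hence
$$
\int_{B^2}p_1'\,dx\le\varepsilon\,\mu_t(B^2)+Q(\gamma_t\in B^2,\ \gamma\text{ fast})+\mu_t(B^2\cap Z).
$$
The same estimate holds for $\int_{B^1}p_2'\,dx$, with $B^1$ in place of $B^2$. Summing over the cells, we find that this group contributes at most $3\varepsilon+C/(\varepsilon L)$.

Altogether,
$$
\omega_{12}(\rho',t)\le5\varepsilon+\frac Cn+\frac{C}{\varepsilon L}\qquad\text{for every }t\in[0,T].
$$
Choose $n$ and $L$ so that the right side is at most $6\varepsilon$, and then let $\tau\to0$. ∎
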